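# Limits to Prior Control of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ be the number of distinct values among $n$ observations drawn from a random probability measure. It is shown that, whatever the prior, the distribution function of $K_n$ crosses that of the occupancy count for $m$ equally likely cells at most once, and from above. The occupancy count is therefore the smallest in convex order among all attainable laws with its mean. The largest probability that a prior can give to exactly $k$ clusters is determined for $n\ge k(1+1/2+\cdots+1/k)$. Furthermore, the total variation distance from the law of $K_n$ to the mixtures of occupancy laws tends to zero as $n$ grows, uniformly over all priors. Thus symmetric Dirichlet weights on a random number of atoms, tuned to $n$, asymptotically reproduce every attainable law for the number of clusters.

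## 1. Background and introduction

When a discrete random probability measure generates the parameters of a hierarchical model, the number $K_n$ of distinct values among $n$ draws is the number of clusters. Hjort and Ongaro [2] study the priors

$$P=\sum_{i=1}^M\beta_i\delta_{\xi_i},\qquad (\beta_1,\ldots,\beta_M)\,|\,M\sim \mathrm{Dir}_M(\tau,\ldots,\tau),\tag{1.1}$$

with i.i.d. locations from a diffuse distribution. A truncated Poisson $M$ gives their generalised Dirichlet process (GDP), and an arbitrary unbounded $M$ their enlarged GDP. They show that $\mathrm EK_n$ can be placed anywhere between $1$ and $n$, while $\tau$ governs the balance of the cluster sizes. See also [1] and [9] for this class, and [7] for the limit $\tau\to\infty$, in which the weights become equal.

We ask how much more control over $K_n$ any other prior could give. By de Finetti's theorem this is a question about an arbitrary infinite exchangeable sequence $X_1,X_2,\ldots$, which we take to be real valued. We prove a finite sample lower bound on the dispersion of $K_n$, attained by equal weights. We then show that the class (1.1) asymptotically exhausts the possible laws of $K_n$.

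Throughout, $n\ge2$, and $Y_m$ is the number of occupied cells when $n$ balls are thrown into $m$ equally likely cells. With $S(n,k)$ the Stirling numbers of the second kind, put

$$g_k(x)=S(n,k)\frac{x(x-1)\cdots(x-k+1)}{x^n},\qquad G_k(x)=\sum_{j\le k}g_j(x).\tag{1.2}$$

Then $g_k(m)=\Pr\{Y_m=k\}$, but we also use (1.2) for real $x\ge k$.

For a fixed number of cells it is classical that equal probabilities make $K_n$ stochastically largest [10]. That is a comparison of location, and it requires a bound on the number of cells. The work closest to ours is that of Zhu [11], who determined the attainable laws for $n=3$: they are the mixtures of the laws of $Y_1,Y_2,\ldots$ and of the point mass at $n$. He also proved $\Pr\{K_n=2\}\le1-2^{1-n}$ for $n\ge3$, extending a bound of Pitman for $n=3$.

The first version of [11] conjectures the same description for every $n$. In exact form this is false. To our recollection the first counterexample is due to Yu. Yakubovich, and we verify one in Remark 3 without claiming novelty. Our results give inequalities for all $n$ and $k$, and prove the conjecture in asymptotic form.

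Section 2 states the crossing theorem and draws its consequences. Section 3 establishes convexity properties of a sample conditioned to cover $k$ given atoms, and Section 4 uses them to prove the theorem. The large sample result is in Section 5.

## 2. Equal weights as the extreme case

THEOREM 1. *The following hold for every infinite exchangeable sequence.*

1. *Let $1\le k<n$ and let $x\ge k$ be real. If $\Pr\{K_n\le k\}=G_k(x)$, then*
$$\Pr\{K_n=k\}\le g_k(x).\tag{2.1}$$
2. *Let $m\ge1$ and $1\le j\le k\le n$ be integers. If $\Pr\{K_n\le j\}\le\Pr\{Y_m\le j\}$, then $\Pr\{K_n\le k\}\le\Pr\{Y_m\le k\}$.*

We shall see that $G_k$ decreases strictly from $1$ to $0$ on $[k,\infty)$, so part 1 covers every positive value of $\Pr\{K_n\le k\}$. For integer $x$, equality is attained by $x$ equal weights. The use of a real number of cells is analogous to Lovász's form of the Kruskal–Katona theorem [8].

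COROLLARY. *For every infinite exchangeable sequence and every integer $m\ge1$:*

1. *$K_n$ is stochastically at least as large as $Y_m$ if and only if $\Pr\{X_1=\cdots=X_n\}\le m^{1-n}$.*
2. *If $\mathrm EK_n=\mathrm EY_m$, then $\mathrm E\psi(K_n)\ge\mathrm E\psi(Y_m)$ for all convex $\psi$. If only $\mathrm EY_m\le\mathrm EK_n\le\mathrm EY_{m+1}$, the standard deviations satisfy*
$$\mathrm{sd}(K_n)\ge\mathrm{sd}(Y_m)-\tfrac12.\tag{2.2}$$
3. *For $k<n$ one has $\Pr\{K_n=k\}\le\max_{x\ge k}g_k(x)$. If moreover $n\ge k(1+1/2+\cdots+1/k)$, the maximum of $\Pr\{K_n=k\}$ over all priors is $k!\,S(n,k)/k^n$.*

PROOF: Part 1 is the case $j=1$ of the theorem.

For part 2, put $\epsilon_k=\Pr\{Y_m\le k\}-\Pr\{K_n\le k\}$. By the theorem, all negative $\epsilon_k$ precede all nonnegative ones. For convex $\psi$ we therefore have
$$\mathrm E\psi(K_n)-\mathrm E\psi(Y_m)=\sum_{k<n}\{\psi(k+1)-\psi(k)\}\epsilon_k\ge c\,(\mathrm EK_n-\mathrm EY_m),$$
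where $c$ is one of the increments of $\psi$. This proves the first claim.

Now write $\mu=\mathrm EK_n$. Apply the last inequality to $(z-\mu)_+^2$ with $Y_m$, and to $(\mu-z)_+^2$ with $Y_{m+1}$. Redistributing the balls of one cell shows that $Y_{m+1}$ is stochastically at most $Y_m+1$. Hence
$$\mathrm{Var}\,K_n\ge\mathrm E(Y_m-\mu)_+^2+\mathrm E(\mu-1-Y_m)_+^2=\mathrm E\big(|Y_m-\mu+\tfrac12|-\tfrac12\big)_+^2,$$
and Minkowski's inequality gives (2.2).

The first claim of part 3 follows from (2.1). Moreover $x(\log g_k)'(x)=\sum_{j=0}^{k-1}x/(x-j)-n$ is nonincreasing in $x$, and under the stated condition it is nonpositive at $x=k$. The maximum is then $g_k(k)$, which is attained by $k$ equal weights. □

REMARK 1. For $k=2$, part 3 is the bound of Pitman and Zhu. As another example, no prior gives probability above $0.65$ to exactly 25 clusters among 100 observations.

## 3. Samples that cover $k$ given atoms

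Fix $k\ge2$ and a probability vector $q=(q_1,\ldots,q_k)$ with positive entries, of which $q_1$ is a smallest. Let $W_d$ be the probability that $k+d$ draws from $q$ contain all $k$ values, with $W_{-1}=0$. Writing $\phi(z)=(e^z-1)/z$, we have
$$W_d=(k+d)!\,q_1\cdots q_k\,c_d,\qquad\text{where}\quad\sum_{d\ge0}c_dz^d=\prod_{i=1}^k\phi(q_iz).$$
Given this event, let value $i$ occur $1+A_i$ times. The law of $(A_1,\ldots,A_k)$ is proportional to $\prod q_i^{a_i}/(a_i+1)!$ on $\sum a_i=d$. Define
$$b_d=\Pr\nolimits_d\{A_1=0\},\qquad B_d=\sum_i\Pr\nolimits_d\{A_i=0\},\qquad\nu_d=1+\mathrm E_dA_1.$$

A shift of the summation index gives $1+\mathrm E_dA_i=\Pr_d\{A_i=0\}+q_ic_{d-1}/c_d$. Summing over $i$ gives $k+d=B_d+c_{d-1}/c_d$. Consequently
$$\rho_d:=1-\frac{W_{d-1}}{W_d}=\frac{B_d}{k+d},\qquad\delta_d:=\frac{\nu_d}{q_1}-(k+d)=\frac{b_d}{q_1}-B_d.\tag{3.1}$$
The polynomial $W_d$ is homogeneous of degree $k+d$ in $q$, and $q_1\,\partial\log W_d/\partial q_1=\nu_d$. So $\delta_d$ is the derivative of $\log W_d$ in the direction $(1,0,\ldots,0)-q$.

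The aim of this section is the following inequality.

PROPOSITION 1. *All $\delta_d$ are nonnegative. For each $D\ge1$ there is a constant $C=C(q,D)$ such that*
$$\delta_D-\delta_d\ge C(d-D)\rho_d\qquad\text{for all }d\ge0.\tag{3.2}$$

Here $\rho_d$ is the reversed hazard rate of the coupon collector's time. Kochar and Xu [5] compare such rates for the continuous time analogue, a maximum of independent exponential variables. With a fixed number of draws independence is lost, and we use total positivity [4] instead. The proof requires four lemmas.

### 3.1. Determinants of order three

For two sequences, write $\langle\psi,\chi\rangle\ge0$ if the determinant with rows $(1,\psi_{j_i},\chi_{j_i})$, $i=1,2,3$, is nonnegative whenever $j_1<j_2<j_3$. For strictly increasing $\psi$ this says that $\chi$ is a convex function of $\psi$, in the sense of linear interpolation. Call a nonnegative sequence $(e_j)_{j\ge0}$ with $e_0>0$ *regular* if all $3\times3$ minors of the matrix $(e_{d-j})_{d,j\ge0}$ are nonnegative, where $e_j=0$ for $j<0$.

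LEMMA 1. *The coefficients of any finite product of factors $\phi(xz)$ and $e^{xz}$, with possibly different $x>0$, form a regular sequence. Moreover, let $(e_j)$ be regular, let $\alpha_j>0$, and put*
$$\bar\psi_d=\sum_j\psi_j\alpha_je_{d-j}\Big/\sum_j\alpha_je_{d-j}.$$
*Then $\langle\psi,\chi\rangle\ge0$ implies $\langle\bar\psi,\bar\chi\rangle\ge0$.*

PROOF: The Cauchy–Binet formula gives the second claim, and shows that regularity is preserved by convolution. It is also preserved by multiplying $e_j$ by $x^j$. So we need only treat $e_j=1/(j+1)!$ and $e_j=1/j!$. In these two cases the ratios $u_j=e_{j-1}/e_j$ and $w_j=e_{j-2}/e_j$ are respectively
$$u_j=(j+1)I\{j\ge1\},\quad w_j=j(j+1)I\{j\ge2\},\qquad\text{and}\qquad u_j=j,\quad w_j=j(j-1).\tag{3.3}$$
In both cases $u$ is strictly increasing and $w$ is a convex function of $u$; in the first the slopes are $0,6,6,8,10,\ldots$. A row of a minor with three consecutive columns is either zero or a positive multiple of some $(1,u_j,w_j)$. Such minors are therefore nonnegative.

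Now fix rows $d_1<d_2<d_3$. Columns $j>d_3$ vanish, and those with $d_2<j\le d_3$ are proportional, so it suffices to consider $j\le d_2+1$. Column $j$ is a positive multiple of $(x_j,y_j,1)$, where $y_j=u_{d_2-j+1}\cdots u_{d_3-j}$ is strictly decreasing. The minors with consecutive columns show that $x$ is a convex function of $y$. This gives the required sign for all triples of columns. □

For $x\ge0$, define
$$\sum_{d\ge0}e_d(x)z^d=e^{xz}\prod_{i=2}^k\phi(q_iz),\qquad t_d(x)=\frac{e_{d-1}(x)}{e_d(x)},$$
so that $t_0=0$.

LEMMA 2. *For $d\ge1$ the function $t_d(x)$ is strictly decreasing, and both $t_d(x)$ and $1/t_d(x)$ are convex in $x$.*

PROOF: Fix $x>0$. Let $A_0',A_2',\ldots,A_k'$ have sum $d$ and joint law proportional to $(x^{a_0}/a_0!)\prod_{i\ge2}q_i^{a_i}/(a_i+1)!$. Put $q_0=x$ and $\pi_d=e_{d-2}/e_d$, so that $\pi_d=t_dt_{d-1}$ for $d\ge1$. With the appropriate pair of sequences from (3.3), shifts of the summation index give
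$$\mathrm E_du_{A_i'}=q_it_d,\qquad\mathrm E_dw_{A_i'}=q_i^2\pi_d.$$

In both cases of (3.3), $u_j$ is concave and $w_j$ is convex in $j$. Lemma 1 yields $\langle\mathrm E_dA_i',-t_d\rangle\ge0$ and $\langle\mathrm E_dA_i',\pi_d\rangle\ge0$, as sequences in $d$. Determinants are linear in each column, and $\sum_i\mathrm E_dA_i'=d$. Hence $t_d$ is concave and $\pi_d$ is convex in $d$.

Let $\Delta_d=t_d-t_{d-1}$. Since $u_j\ge j$, the concave sequence $t_d$ tends to infinity, so $\Delta_d\ge\Delta_{d+1}>0$. For $d\ge2$, convexity of $\pi$ gives
$$t_{d-1}(\Delta_d+\Delta_{d-1})\le t_d(\Delta_{d+1}+\Delta_d)\le2t_d\Delta_d.\tag{3.4}$$

We now differentiate in $x$. From $e_d'=e_{d-1}$ we get $t_d'=-t_d\Delta_d<0$. For $d\ge2$,
$$(1/t_d)''=\frac{t_{d-1}}{t_d}(\Delta_{d-1}-\Delta_d)\ge0,\qquad t_d''=t_d\{2t_d\Delta_d-t_{d-1}(\Delta_d+\Delta_{d-1})\}\ge0,$$
the last by (3.4). For $d=1$ the function $1/t_1$ is positive and linear. □

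### 3.2. Two convexity properties

LEMMA 3. *The sequence $b_d$ is strictly decreasing and $\nu_d$ is strictly increasing. Furthermore, $H_d=\nu_d/b_d$ is a convex function of $\nu_d$.*

PROOF: Since $\phi(q_1z)=\int_0^1e^{vq_1z}\,\mathrm dv$, we have
$$c_d=\int_0^1e_d(vq_1)\,\mathrm dv,\qquad b_d=\frac{e_d(0)}{c_d},\qquad\nu_d=\frac{e_d(q_1)}{c_d}.$$
By Lemma 2, $e_d(x)/e_d(x')$ is strictly increasing in $d$ when $x>x'$. This proves the monotonicity claims, and shows that $H_d=e_d(q_1)/e_d(0)$ is strictly increasing.

Fix $v\in(0,1)$ and put $R_d=R_d(v)=e_d(q_1)/e_d(vq_1)$. For $d\ge1$, convexity of $t_{d+1}$ gives
$$\frac{R_{d+1}-R_d}{H_{d+1}-H_d}=\frac{R_d}{H_d}\,\frac{t_{d+1}(vq_1)-t_{d+1}(q_1)}{t_{d+1}(0)-t_{d+1}(q_1)}\le(1-v)\frac{R_d}{H_d},$$
while convexity of $1/t_d$ gives
$$\frac{R_d-R_{d-1}}{H_d-H_{d-1}}=\frac{R_d}{H_d}\,\frac{1/t_d(q_1)-1/t_d(vq_1)}{1/t_d(q_1)-1/t_d(0)}\ge(1-v)\frac{R_d}{H_d}.$$
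Thus each $R_d(v)$ is a positive concave function of $H_d$. So is their harmonic mean $\{\int_0^1R_d(v)^{-1}\mathrm dv\}^{-1}=\nu_d$. The inverse of an increasing concave function is convex. □

LEMMA 4. *The sequence $B_d$ is a convex function of $b_d$, with all slopes at most $1/q_1$. The ratio $B_d/b_d$ is nonincreasing in $d$.*

PROOF: Fix $i\ge2$ and let $y=q_1/q_i\le1$. Given $A_1+A_i=j$, the events $A_1=0$ and $A_i=0$ have probabilities $1/\Gamma_j$ and $y^j/\Gamma_j$. Here $\Gamma_j$ is $(j+1)!$ times the $j$th coefficient of $\phi(z)\phi(yz)$, that is,
$$\Gamma_j=\frac1y\int_0^y\{(1+v)^{j+1}-v^{j+1}\}\,\mathrm dv.$$
The increments $\gamma_j=\Gamma_{j+1}-\Gamma_j=y^{-1}\int_0^yv\{(1+v)^{j+1}+(1-v)v^j\}\,\mathrm dv$ are positive, and
$$\begin{aligned}\gamma_{j+1}-y\gamma_j&=\frac1y\int_0^yv\{(1+v)^{j+1}(1+v-y)-(1-v)v^j(y-v)\}\,\mathrm dv\\&\ge\frac1y\int_0^yv\{1-2(y-v)\}\,\mathrm dv=\frac y2-\frac{y^2}3>0.\end{aligned}$$

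The slopes $-(1-y)y^j/\gamma_j$ of $y^j$ against $\Gamma_j$ are therefore nondecreasing, so $y^j=\psi(\Gamma_j)$ with $\psi$ convex. The function $b\psi(1/b)$ is then also convex, so $y^j/\Gamma_j$ is a convex function of $1/\Gamma_j$. Apply Lemma 1, with $\alpha$ the coefficients of $\phi(q_1z)\phi(q_iz)$ and $e$ those of the remaining factors. It shows that $\Pr_d\{A_i=0\}$ is a convex function of $b_d$. Summing over $i$, the same holds for $B_d$.

The largest slope is that between $(b_0,B_0)=(1,k)$ and $(b_1,B_1)=(1-q_1,k-1)$, which is $1/q_1$. Finally $(b_d,B_d)\to(0,0)$ as $d\to\infty$, so convexity gives the monotonicity of the ratio. □

PROOF OF PROPOSITION 1: By Lemma 4, $B_d/b_d\le k\le1/q_1$, so $\delta_d\ge0$. The bound on the slopes shows that $\delta_d$ is nonincreasing. It follows that $\rho_d$ and
$$\rho_dH_d=\frac{B_d}{b_d}\,q_1\Big(1+\frac{\delta_d}{k+d}\Big)$$
are both nonincreasing. For $d\ne D$ put
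$$\eta_d=1-q_1\frac{B_D-B_d}{b_D-b_d},\qquad\kappa_d=\frac{b_D-b_d}{\nu_d-\nu_D}>0.$$
By Lemma 4, $\eta_d$ is nonnegative and nondecreasing. By Lemma 3,
$$\kappa_dH_d=b_D\frac{H_d-H_D}{\nu_d-\nu_D}-1$$
is nondecreasing. Hence $z_d=\eta_d\kappa_d/\rho_d$ is nonnegative and nondecreasing on $\{d\ne D\}$.

From (3.1),
$$q_1(\delta_D-\delta_d)=\eta_d\kappa_d(\nu_d-\nu_D),\qquad q_1(d-D)=(1+\eta_d\kappa_d)(\nu_d-\nu_D).$$
Therefore
$$\frac{\delta_D-\delta_d}{(d-D)\rho_d}=\frac{z_d}{1+\rho_dz_d},$$
which is nondecreasing on $\{d\ne D\}$. Taking $C$ to be its value at $d=D+1$ gives (3.2). □

## 4. Conditioning on the first $k$ distinct values

Let $2\le k<n$ and $D=n-k$. Consider i.i.d. sampling from a finite probability vector with more than $k$ positive entries, and condition on the unordered set of the first $k$ distinct values. Let this set have mass $s<1$ and normalised weights $q$. Let $k+L$ be the last sample size at which only $k$ values have been seen.

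The joint probability of the given set and of $K_{k+d}=k$ is $s^{k+d}W_d$. That of the set and of $L=d$ is $s^{k+d}W_d(1-s)$. Thus the conditional law of $L$ is proportional to $s^dW_d$, and the conditional probabilities of $K_n\le k$ and of $K_n=k$ are
$$F(q,s)=\frac{\sum_{d\ge D}s^dW_d}{\sum_{d\ge0}s^dW_d},\qquad f(q,s)=\frac{s^DW_D}{(1-s)\sum_{d\ge0}s^dW_d}.\tag{4.1}$$
We have $s\,\partial F/\partial s=\mathrm{Cov}(L,I\{L\ge D\})>0$. Since $W_d\to1$, the function $F(q,s)$ increases from $0$ to $1$ as $s$ runs over $(0,1)$.

Let $\bar q=(1/k,\ldots,1/k)$. The identity $\sum_dS(k+d,k)x^{-d}=\prod_{j=1}^k(1-j/x)^{-1}$ shows that $F(\bar q,k/x)$ and $f(\bar q,k/x)$ are polynomials in $1/x$. By symmetry they equal $G_k(x)$ and $g_k(x)$ for integer $x>k$, and hence for all real $x>k$. We may therefore define a continuous function $J$ on $[0,1]$ by $J(0)=0$ and
$$J(G_k(x))=g_k(x)\qquad\text{for }x\ge k.$$

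LEMMA 5. *The function $J$ is concave.*

PROOF: Let $\alpha F+\beta(1-F)$ be the line through two points of the graph over $(0,1)$. For $q=\bar q$, the difference $f-\alpha F-\beta(1-F)$ is a smooth positive multiple of
$$-\beta\sum_{d<D}W_ds^d+\sum_{d\ge D}(W_D-\alpha W_d)s^d.$$
As $W_d$ is strictly increasing, the coefficients change sign at most twice, and twice only in the pattern $-,+,-$. The series has two zeros in $(0,1)$. By Descartes' rule of signs this pattern occurs, the zeros are simple, and there are no others. The series is negative near $s=0$, hence positive between its zeros. □

PROPOSITION 2. *For all $q$ with positive entries and all $0<s<1$, one has $f(q,s)\le J(F(q,s))$. Also $W_D\le J(1)$.*

PROOF: Keep $F$ fixed. By the implicit function theorem, $s$ and $f$ become smooth functions of $q$. Let $q_1$ be a smallest coordinate, and let a dot denote the derivative in the direction $(1,0,\ldots,0)-q$.

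Write $\mathrm E_+$ and $\mathrm E_-$ for expectation given $L\ge D$ and given $L<D$. Differentiating $\log(f/F)$ and $\log\{f/(1-F)\}$ in (4.1) gives, for both choices of sign,
$$\frac{\dot f}f=\mathrm E_\pm(\delta_D-\delta_L)-\zeta\{(1-s)\mathrm E_\pm(L-D)-s\},\qquad\zeta=\frac{\dot s}{s(1-s)}.$$

Since $(1-\rho_d)W_d=W_{d-1}$, a shift of index shows that
$$\mathrm E_\pm\{(L-D)(1-\rho_L)\}=s\,\mathrm E_\pm(L+1-D).$$
There is no boundary term, because $d-D$ vanishes at $d=D$. The factor multiplying $\zeta$ is thus $\mathrm E_\pm\{(L-D)\rho_L\}$, and Proposition 1 yields
$$\dot f/f\ge(C-\zeta)\,\mathrm E_\pm\{(L-D)\rho_L\}.$$
The last expectation is nonnegative for one sign and nonpositive for the other. Whatever the sign of $C-\zeta$, we conclude that $\dot f\ge0$.

The same holds for each smallest coordinate, and so for the average of the corresponding directions. Move $q$ towards the uniform distribution on its smallest coordinates until a further coordinate ties with them, and repeat. After at most $k-1$ segments we reach $\bar q$, and $f$ has not decreased. This proves the first claim. Since $\delta_D\ge0$, the probability $W_D$ does not decrease along the same path, and it ends at $g_k(k)=J(1)$. □

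PROOF OF THEOREM 1: Part 1 is trivial for $k=1$. For $2\le k<n$ we must show that the point $(\Pr\{K_n\le k\},\Pr\{K_n=k\})$ lies on or below the graph of $J$. By Lemma 5 this region is closed and convex.

Consider first i.i.d. sampling from finitely many atoms. With fewer than $k$ atoms the point is $(1,0)$, and with exactly $k$ it is $(1,W_D)$. With more than $k$ it is an average of points (4.1). Proposition 2 covers the last two cases.

For i.i.d. sampling from a general distribution, keep the $N$ largest atoms, divide the remaining mass into $N$ equal atoms, and let $N\to\infty$. The laws of $K_n$ converge, so the bound persists. De Finetti's theorem and convexity complete part 1.

For part 2 it suffices to take $j=k-1$. We may assume $k<\min(m,n)$, since otherwise $\Pr\{Y_m\le k\}=1$. The function $F-J(F)$ is convex, vanishes at $0$, and equals $G_{k-1}(m)>0$ at $F=G_k(m)$. It is therefore larger than $G_{k-1}(m)$ for $F>G_k(m)$. By part 1, $\Pr\{K_n\le k\}>G_k(m)$ thus implies $\Pr\{K_n\le k-1\}>G_{k-1}(m)$, as required. □

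## 5. Attainable laws in large samples

For a random positive integer $M$, let $Y_M$ have the corresponding mixture of occupancy laws.

THEOREM 2. *As $n\to\infty$,*
$$\sup\ \inf_M\ d_{\mathrm{TV}}(K_n,Y_M)\to0,$$
*where the supremum is over all infinite exchangeable sequences and the infimum over all laws of $M$. The same holds with $Y_M$ replaced by the number of distinct values under the enlarged GDP (1.1), the infimum then being over $\tau$ and the law of $M$.*

### 5.1. Approximations for i.i.d. samples

We write $U\approx U'$ when the total variation distance between the laws tends to zero. For i.i.d. sampling from a finite vector $p$, put $y_i=np_i$ and
$$v=\sum_ie^{-y_i}(1-e^{-y_i}),\qquad\tilde v=\sum_i\min(y_i,y_i^2),\qquad\sigma^2=v-\frac1n\Big(\sum_iy_ie^{-y_i}\Big)^2.$$
Hwang and Janson [3, Theorem 2.3, Lemma 4.1 and Proposition 4.3] prove, with absolute constants, that
$$\mathrm EK_n=\sum_i(1-e^{-y_i})+O(1),\qquad\mathrm{Var}\,K_n=\sigma^2+O(1),\qquad\sigma^2\asymp\min(v,\tilde v).\tag{5.1}$$
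Their Theorem 2.1 states that the point probabilities of $K_n$ differ from the normal density with the same mean and variance by $O(1/\mathrm{Var}\,K_n)$, uniformly in $n$ and $p$. In particular,
$$K_n\approx\lfloor\mathrm N(\mathrm EK_n,\sigma^2)\rfloor\qquad\text{whenever }\sigma\to\infty.\tag{5.2}$$

For equal weights, (5.1) gives $\mathrm EY_m=\mu(m)+O(1)$ and $\mathrm{Var}\,Y_m=V(m)+O(1)$, where
$$\theta(x)=xe^{-n/x},\qquad\mu(x)=x-\theta(x),\qquad V(x)=\theta(x)\mu'(x).$$
We set $\theta(0)=0$. With $y=n/x$ one has $\mu'=1-(1+y)e^{-y}\ge y^2e^{-y}/2$ and $V'=(1-\mu')\mu'-y^2e^{-2y}$. Hence
$$0<\mu'<1,\qquad|V'|\le2\mu'.\tag{5.3}$$

We also use two classical Poisson limits [6]. If $\theta(m)$ is bounded, then $m-Y_m\approx\mathrm{Po}(\theta(m))$. If $n^2/m$ is bounded, then $n-Y_m\approx\mathrm{Po}(n^2/(2m))$.

LEMMA 6. *Let $0\le m_0=o(n)$, and let $M=m_0+O_P(\sqrt n)$ be integer valued. Let $Z\sim\mathrm{Po}(\theta(m_0))$ be independent of $M$. If $K_n\approx M-Z$, then $K_n\approx Y_{\max(M,1)}$.*

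PROOF: For any $1\le m=o(n)$ we have $m-Y_m\approx\mathrm{Po}(\theta(m))$. Along subsequences with $\theta(m)$ bounded this is the classical limit. Along those with $\theta(m)\to\infty$ it follows from (5.2), since $V(m)\sim\theta(m)$.

The Hellinger bound gives $d_{\mathrm{TV}}(\mathrm{Po}(a),\mathrm{Po}(b))\le|\sqrt a-\sqrt b|$. Moreover
$$(\sqrt\theta)'(x)=\frac{\sqrt y\,(1+y)e^{-y/2}}{2\sqrt n}=o(n^{-1/2})\qquad\text{for }x=o(n).$$
So $Y_m\approx m-Z$ for every positive sequence $m=m_0+O(\sqrt n)$. Finally $\Pr\{M\ge1\}\to1$, because $K_n\ge1$. Averaging over $M$ gives the result. □

PROOF OF THEOREM 2: The distance to a convex set is a convex continuous function. As in the proof of Theorem 1, it therefore suffices to treat i.i.d. sampling from a finite vector $p$, depending on $n$. We may pass to subsequences. By (5.1) there are three cases.

*Case 1: $\sigma\to\infty$.* Choose $m_0$ with $\mathrm EY_{m_0}\le\mathrm EK_n\le\mathrm EY_{m_0+1}$. Then $\mu(m_0)=\mathrm EK_n+O(1)$, and (2.2) gives
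$$V(m_0)\le(1+o(1))\sigma^2.$$
The missing variance can thus be supplied by $M$. Let $\xi$ be centred normal with variance $(\sigma^2-V(m_0))_+$. Since $\sigma^2\le v\le n$, we have $\xi=O_P(\sqrt n)$.

Suppose first that $m_0=o(n)$, so that $V(m_0)\sim\theta(m_0)$. Take $M=m_0+\lfloor\xi\rfloor$, and $Z$ as in Lemma 6. If $\theta(m_0)$ is bounded, subtracting $Z$ is a shift of size $O_P(1)$. If $\theta(m_0)\to\infty$, then $Z$ may be replaced by a rounded normal variable. Either way (5.2) gives $M-Z\approx K_n$, and Lemma 6 applies.

Suppose instead that $m_0/n$ stays away from zero. Then $\mu(m_0)\asymp n$ and $V(m_0)\asymp n^2/m_0\asymp n-\mu(m_0)$. Also $\sigma^2=O(\tilde v)$, and
$$\tilde v\asymp\sum_i(y_i-1+e^{-y_i})=n-\mu(m_0)+O(1).$$
Thus $V(m_0)\asymp\sigma^2$, and both $\mu(m_0)$ and $n-\mu(m_0)$ are of larger order than $\sigma$. By (5.3), with probability tending to one there is a positive integer $M$ with $|\mu(M)-\mu(m_0)-\xi|\le1$, and it satisfies $V(M)=V(m_0)+O_P(\sigma)$. Applying (5.2) conditionally on $\xi$ and averaging gives
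$$Y_M\approx\lfloor\xi+\mathrm N(\mu(m_0),V(m_0))\rfloor\approx K_n.$$

In the remaining cases, let the draws arrive according to a unit rate Poisson process $N(t)$, and let $K(t)$ count the distinct values seen by time $t$. Both $K(t)$ and $N(t)-K(t)$ are nondecreasing. With probability tending to one, the $n$th draw falls in $T=[n-n^{2/3},n+n^{2/3}]$.

*Case 2: $v$ is bounded.* The derivative of $\mathrm EK(t)$ is $\sum p_ie^{-p_it}$. Splitting the sum at $y_i=2\log n$ shows that it is $O((1+v\log n)/n)$ on $T$. Hence $K_n=K(n)$ with probability tending to one.

Call a cell large if $y_i>\frac14\log n$. There are $m_0=o(n)$ large cells. Let $\theta^*$ be the sum of $e^{-y_i}$ over them. Then $\theta^*=O(1)$, and $\theta^*\ge\theta(m_0)$ by Jensen's inequality.

At time $n$ the cells are independent. By Le Cam's inequality, the number of empty large cells is within $n^{-1/4}\theta^*$ in total variation of $Z+Z'$, where $Z$ and $Z'$ are independent Poisson variables with means $\theta(m_0)$ and $\theta^*-\theta(m_0)$. The number $Q$ of occupied cells that are not large has mean at most $n^{1/4}v$. Lemma 6 applies with $M=m_0+Q-Z'$.

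*Case 3: $\tilde v$ is bounded.* The derivative of $\mathrm E\{N(t)-K(t)\}$ is $\sum p_i(1-e^{-p_it})=O(\tilde v/n)$ on $T$. Hence $n-K_n\approx N(n)-K(n)$.

Given the first arrival times $T_i$ in the cells, $N(n)-K(n)$ is Poisson with mean $\Lambda=\sum p_i(n-T_i)_+$, and $\mathrm E\Lambda\le\tilde v$. Take $M=\lceil n^2/(2\Lambda+1/n)\rceil$. The second classical limit gives $n-Y_M\approx n-K_n$.

This proves the first statement. For the second, fix $n$ and the law of $M$, which can be made unbounded by an arbitrarily small change. As $\tau\to\infty$ the weights in (1.1) tend to $1/M$, so the number of distinct values converges in law to $Y_M$. □

### 5.2. Sharpness

REMARK 2. The bound in part 3 of the Corollary is asymptotically attained when $k/n\to(1-e^{-y})/y$ with $0<y<\infty$. The maximiser $x$ solves $\sum_{j=0}^{k-1}x/(x-j)=n$, whence $x\sim n/y$ and $\mu(x)=k+O(1)$. Since $(\log g_k)''=O(1/n)$ near $x$, rounding $x$ changes $g_k$ by a factor $1+O(1/n)$. The local limit theorem then gives
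$$\sup_{\text{priors}}\Pr\{K_n=k\}\sim\Big[\frac{2\pi n}y\,e^{-y}\{1-(1+y)e^{-y}\}\Big]^{-1/2}.$$
We do not know whether equal weights attain the exact supremum for all $k<n$.

REMARK 3. The error in Theorem 2 cannot be replaced by zero. Consider
$$\Phi=\sum_k\frac{(-1)^{k-1}\Pr\{K_n=k\}}{(k-1)!\,S(n,k)}.$$
For $Y_m$ with $m\le n$ this equals $I\{m=1\}$. Hence $\Phi\ge0$ for every mixture of occupancy laws that gives no mass to $n$.

For sampling from $j$ equal atoms and one further atom of mass $\epsilon$, where $2\le j\le n-2$, we have $K_n<n$ and
$$\Phi=n\epsilon\,j^{1-n}\sum_k(-1)^{k-1}\binom j{k-1}r_k+O(\epsilon^2),\qquad r_k=\frac{S(n-1,k-1)}{S(n,k)}.$$
For $n=6$ and $j=4$ the sum is $-4/31+1-20/13+2/3=-1/1209$. For $j=3$ it is negative for all large $n$, since $r_k\asymp(1-1/k)^n$.

In a hierarchical clustering model, then, the mean of $K_n$ may be chosen freely, but (2.2) puts a floor under its standard deviation for every prior. The floor is met to within $1/2$ by $m$ equal weights, a limiting case of (1.1). For large $n$, any law of $K_n$ that some prior can express is approximated within the class of [2], provided $\tau$ and the law of $M$ are both free to depend on $n$ and on the target.
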